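# Well-posed Borel stochastic pseudo-extensive forms can be played in countable well-ordered time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapsch, building on work of Alós-Ferrer and Ritzberger, characterised the well-posed stochastic extensive forms by a well-order property of their decision paths. That characterisation rests on a strong separation axiom and fails without it. We classify well-posedness without this axiom, and without recall or continuity assumptions, for Borel forms: those whose outcomes and choices have a Borel description, and whose outcomes with countably many decisions form a Borel set. Such a form is well-posed iff its outcomes can be computed by a single Borel protocol that questions the agents one after another along a countable ordinal. It follows that every outcome of a well-posed Borel form involves only countably many decisions, and that Borel behaviour strategies have a canonical outcome distribution. For forms without Borel structure a weaker criterion is proved, together with an example showing that the Borel criterion can fail for them.

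## Introduction

A dynamic game form is well-posed if every strategy profile determines exactly one outcome after every history. Alós-Ferrer and Ritzberger [2], and later with Kern [1], expressed this property in terms of the order on the game tree. Rapsch [12] carried their theory over to forests indexed by exogenous scenarios. He proved that well-posedness can be checked scenario by scenario, that a stochastic extensive form is well-posed iff its forest is up-discrete and regular, and that well-ordered time suffices for action path stochastic extensive forms [12, Theorem 3.11, Corollary 3.13, Theorem 3.22]. His dissertation [13] adds that, in the action path formulation, time must essentially be well-ordered.

The order-theoretic classification presupposes *strong separation*: two plays must part at a move where some agent chooses between them. Stochastic *pseudo*-extensive forms, introduced in the same paper, dispense with this axiom. They arise as soon as two action paths can differ without a first time of difference, as in dense or continuous time. For them the forest no longer decides the question. On one and the same forest, open-loop information can be well-posed while perfect information is not [12, Subsection 3.8].

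A common response in continuous time is to restrict the strategies [9, 14]. Another line of work starts from information instead of time. Witsenhausen [15] showed that causality implies solvability, and that the converse fails; see also [8]. For finitely many agents with finite action sets, Dourdent et al. [6, Theorem 7], using [4], characterise solvability by a pairwise exclusivity condition. We borrow that condition. In infinite forms it yields only uniqueness (Example 2.6).

The purpose of this paper is to show that, for Borel forms, a well-order is still what lies behind well-posedness. It need not be the order of time. Imagine an umpire who knows the scenario and asks the agents what they would choose at various information sets, each question depending on the earlier answers. Our main result, Theorem 2.2, says that **a Borel stochastic pseudo-extensive form is well-posed iff such an umpire can compute its outcomes by a Borel procedure of countable ordinal length**. One procedure serves all scenarios, all histories and all strategy profiles, measurable or not. Nothing is assumed about the order of time, the number of agents, or their recall.

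There are three consequences for Borel forms. First, well-posedness forces every outcome to involve only countably many decisions, and it can then be tested on countable parts of strategy profiles. Second, if the decision times of each outcome are countable or contain an interval, then well-posedness is equivalent to well-posedness for Borel profiles. An interval of decision times therefore rules out both, whatever the information structure (Theorem 2.3). Third, in a well-posed form, independent Borel randomisation at all information sets has a canonical outcome distribution (Theorem 3.2), although there may be uncountably many information sets and no first decision. The difficulty of such randomisation goes back to Aumann [3] and is discussed in [12, Subsections 3.3, 3.5].

The central step, Theorem 2.1, is a Borel counterpart of the fact from query complexity that small, mutually conflicting certificates yield a shallow decision tree. That argument is due to Blum and Impagliazzo, Hartmanis and Hemachandra, and Tardos; see [5]. Its transfinite version gives Theorem 2.4, which holds for all forms but supplies no countable bound. Our countable bound is modelled on the theorem of Harrington, Marker and Shelah [7] that a Borel linear order embeds into a lexicographic order of countable length. The proof uses countable exhaustion and Baire category, in the classical spirit of Miller [11].

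Two limits should be stated. The classification has content when there are uncountably many information sets, as happens once a real-valued action is observed; otherwise the umpire can simply ask everything. Moreover, our definition of a Borel form requires the outcomes with countably many decisions to form a Borel set. This is automatic with countably many times and agents, and in the setting of Theorem 2.3. It is unnecessary if the continuum hypothesis fails. We do not know whether it can always be omitted. All proofs are in the appendix.

## Notation

- We work in ZFC. $\mathbb N^*=\mathbb N\setminus\{0\}$, $\mathfrak c=2^{\aleph_0}$, and "countable" includes "finite".
- Functions are identified with their graphs. Two functions *agree* if their union is a function, and *conflict* otherwise.
- For a transfinite sequence $t$, $t|\alpha=(t_\xi)_{\xi<\alpha}$.

## 1. Stochastic pseudo-extensive forms and protocols

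### 1.1. Preliminaries: Forests, choices and well-posedness

Throughout, $\mathbb F$ is a stochastic pseudo-extensive form on a scenario space $\Omega$, in the sense of [12, Definition 1.7]. Its forest $F$ consists of non-empty subsets of the outcome set $W$, ordered by $\supseteq$. The components $T_\omega$, $\omega\in\Omega$, are trees whose roots $W_\omega$ partition $W$. Non-terminal nodes are *moves*, and choices are subsets of $W$. We use only the following properties [12, Definitions 1.2, 1.7, Proposition 1.8, Lemma 1.11].

- **(F1)** The map $w\mapsto\{x\in F\mid w\in x\}$ is a bijection from $W$ onto the maximal chains of $F$.
- **(F2)** The moves at which an agent is active are partitioned into information sets. The same choices are available to the agent at all moves of an information set, and their traces on each $W_\omega$ are equal or disjoint.
- **(F3)** If an agent is active at $x$, every node $y\subsetneq x$ lies in one of that agent's choices available at $x$. No such choice contains $x$.
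- **(F4)** No information set contains two distinct comparable moves.

$\mathbb F$ is a stochastic *extensive* form if any two disjoint nodes of a tree are separated by two choices of one agent at a common preceding move. We do not assume this.

A strategy profile $s$ selects an available choice at each information set of each agent. We write $s^i(x)$ for the choice of agent $i$ at the move $x$. A *history* is a non-empty, non-maximal, upward closed chain $h$. For $w\in\bigcap h$ put
$$R(w,s\mid h)=\bigcap h\;\cap\;\bigcap\Big\{s^i(x)\;\Big|\; w\in x\subseteq\bigcap h,\ i\text{ active at }x\Big\}.$$
The outcome $w$ is *compatible with $s$ given $h$* if $w\in R(w,s\mid h)$. The first factor $\bigcap h$ is not written in [12]. We make it explicit because a choice may extend over several pasts and scenarios.

**Definition 1.1** ([12, Definition 3.7]). $\mathbb F$ is *well-posed* iff for every history $h$:

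1. every $w\in\bigcap h$ is compatible with some strategy profile given $h$;
2. every strategy profile $s$ has a compatible outcome $w\in\bigcap h$ given $h$;
3. this $w$ is unique, and $R(w,s\mid h)=\{w\}$.

### 1.2. Plans and records

A *local information set* is a triple $p=(i,\mathfrak p,\omega)$, where $\mathfrak p$ is an information set of agent $i$ that meets $T_\omega$. Let $A_p$ be the set of traces on $W_\omega$ of the choices available to $i$ at $\mathfrak p$. Let $P$ be the set of local information sets and $A$ the disjoint union of the $A_p$. We write $p(a)=p$ for $a\in A_p$.

A *plan* is a map $\sigma$ on $P$ with $\sigma(p)\in A_p$. A *partial plan* is a restriction of a plan. Every strategy profile $s$ determines a plan $\sigma_s$. Conversely, in any one scenario, every plan coincides with some $\sigma_s$: select for each trace a choice having that trace.

An outcome $w\in W_\omega$ *meets* $p=(i,\mathfrak p,\omega)$ if it lies in a move of $\mathfrak p$.

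**Lemma 1.2.**

1. *If $w$ meets $p$, exactly one element $q_w(p)$ of $A_p$ contains $w$. Every $A_p$ has at least two elements.*
2. *For a history $h$ and $w\in\bigcap h$, let $q_h$ be the restriction of $q_w$ to the local information sets met at non-minimal elements of $h$. Then $q_h$ does not depend on $w$, and $w$ is compatible with $s$ given $h$ iff $q_w\setminus q_h\subseteq\sigma_s$.*

The partial plan $q_w$ is the *record* of $w$. It lists the decisions taken along $w$ and forgets their order. A plan $\sigma$ *induces* $w$ given $h$ if $w\in\bigcap h$ and $q_w\setminus q_h\subseteq\sigma$. If $W_\omega$ is a move, then $h=\{W_\omega\}$ is a history with $q_h=\emptyset$, called a *root history*.

**Definition 1.3.**

1. A set $V\subseteq W$ is *exclusive* iff distinct elements of $V$ in the same scenario have conflicting records. $\mathbb F$ is exclusive iff $W$ is.
2. For an infinite cardinal $\kappa$, $\mathbb F$ is *$\kappa$-solvable* iff for every history $h$, every partial plan of size at most $\kappa$ that agrees with $q_h$ also agrees with $q_w$ for some $w\in\bigcap h$.

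**Lemma 1.4.** *$\mathbb F$ is well-posed iff it is exclusive and, for every history $h$ and every plan $\sigma\supseteq q_h$, some $w\in\bigcap h$ satisfies $q_w\subseteq\sigma$.*

### 1.3. Definition: Borel forms

We allow additional *idle* information sets, which no outcome meets. This avoids having to assume that the set of attainable signals is Borel.

**Definition 1.5.** A *Borel presentation* of $\mathbb F$ consists of standard Borel structures on $\Omega$, on $W$, and on sets $\mathsf P\supseteq P$ and $\mathsf A\supseteq A$, together with Borel maps $W\to\Omega$ and $\mathsf A\to\mathsf P\to\Omega$ extending the canonical ones. The fibre $\mathsf A_p$ must equal $A_p$ for $p\in P$. Plans are extended to sections of $\mathsf A\to\mathsf P$, and we require:

- **(B1)** the set $\Gamma=\{(w,a)\mid a\in\operatorname{im}q_w\}$ is Borel in $W\times\mathsf A$;
- **(B2)** there are two Borel plans $\sigma^0,\sigma^1$ that differ everywhere.

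A form equipped with a Borel presentation is *Borel presented*. It is *Borel* iff in addition:

- **(B3)** the set $W_c=\{w\mid q_w\text{ is countable}\}$ is Borel.

Values at idle information sets do not affect outcomes. By adding an idle copy of $\Omega$, we may and do assume that there is a Borel map $\omega\mapsto *_\omega$ with $*_\omega$ in the fibre $\mathsf P_\omega$.

**Example 1.6.** Consider an action path pseudo-extensive form [12, Section 2] with standard Borel $\Omega$, countable time $\mathbb T$ of any order type, Polish action spaces $\mathbb A^i$ with at least two points, and $W=\Omega\times\mathbb A^{\mathbb T}$. Suppose the endogenous information of agent $i$ at time $t$ is a Borel function of the past actions, with values in a standard Borel space $Y$. Take $\mathsf P=\Omega\times I\times\mathbb T\times Y$, where $I$ is the finite set of agents, with fibre $\mathbb A^i$ over $(\omega,i,t,y)$. This makes the form Borel.

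### 1.4. Protocols

**Definition 1.7.** Let $\mathbb F$ be Borel presented. A *protocol* $\theta$ consists of a countable ordinal $\gamma$, its length, and Borel maps
$$g_\alpha\colon\Omega\times\mathsf A^\alpha\to\mathsf P\qquad(\alpha<\gamma)$$
such that $g_\alpha(\omega,\cdot)$ takes values in $\mathsf P_\omega$. The *transcript* of a plan $\sigma$ in scenario $\omega$ is $\tau_\theta(\omega,\sigma)=(\omega,t)$, where $t\in\mathsf A^\gamma$ is defined by
$$t_\alpha=\sigma\big(g_\alpha(\omega,t|\alpha)\big).$$
A *decoder* is a Borel map $d\colon\Omega\times\mathsf A^\gamma\to W$. The pair $(\theta,d)$ *realises* $\mathbb F$ iff for all $\omega$ and all plans $\sigma$:

- **(R1)** $d(\tau_\theta(\omega,\sigma))$ is the one and only $w\in W_\omega$ with $q_w\subseteq\sigma$;
- **(R2)** this outcome lies in $\bigcap h$ for every history $h\subseteq T_\omega$ with $q_h\subseteq\sigma$.

To obtain the outcome after a history $h$, one runs the same protocol on the plan overwritten by $q_h$.

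A protocol is itself a game form in well-ordered time. Its plays are the transcripts, and two transcripts in the same scenario part at a first step, where one question receives two different answers. A realisation thus presents $\mathbb F$ as a Borel image of a form with the order and separation properties that underlie [12].

## 2. Well-posedness

### 2.1. The classification

We begin with uniqueness, which on its own already produces a countable well-order.

**Theorem 2.1.** *Let $\mathbb F$ be Borel presented, and let $V\subseteq W_c$ be a Borel set. Then $V$ is exclusive iff there are a protocol $\theta$ and a decoder $d$ such that*
$$d(\tau_\theta(\omega,\sigma))=w$$
*for all $\omega\in\Omega$, all $w\in V\cap W_\omega$ and all plans $\sigma\supseteq q_w$.*

The main result adds existence, and shows that countability of the records is forced.

**Theorem 2.2.** *For a Borel stochastic pseudo-extensive form $\mathbb F$, the following statements are equivalent.*

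1. *$\mathbb F$ is well-posed.*
2. *$\mathbb F$ is realised by a protocol of countable length and a decoder.*
3. *All records are countable, and $\mathbb F$ is exclusive and $\aleph_0$-solvable.*
4. *All records are countable, and every plan that differs from $\sigma^0$ at only countably many points induces exactly one outcome given each history.*

*If the continuum hypothesis fails, the equivalence holds for every Borel presented form.*

Statement 1 concerns up to $2^{\mathfrak c}$ plans, which need not be measurable. The plans in Statement 4 are Borel, and there are at most $\mathfrak c$ of them. Statement 3 asks only for an outcome that does not contradict countably many prescribed decisions.

### 2.2. Continuous time

A *clock* for a Borel presented form is a Borel map $\mathfrak t\colon\mathsf P\to\mathbb R$ with the following property. For every $w$, the map $\mathfrak t$ is countable-to-one on $\operatorname{dom}q_w$, and the set $\mathfrak t(\operatorname{dom}q_w)$ of *decision times* is countable or contains a non-degenerate interval.

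**Theorem 2.3.** *Let $\mathbb F$ be Borel presented and admit a clock.*

1. *$\mathbb F$ is Borel.*
2. *If the decision times of some outcome contain a non-degenerate interval, then some Borel plan induces no outcome, or several, given some root history.*
3. *$\mathbb F$ is well-posed iff every Borel plan induces exactly one outcome given each history.*

The familiar counterexamples in continuous time [14] use instantaneous reaction. Part 2 shows that no delay, coarsening or loss of memory repairs the defect within a Borel presentation. The well-posed open-loop form on all paths $\mathbb R_+\to\mathbb R$ has $2^{\mathfrak c}$ outcomes, so it has no such presentation.

### 2.3. Forms without Borel structure

**Theorem 2.4.** *Let $\mathbb F$ be any stochastic pseudo-extensive form, and let $\kappa$ be an infinite cardinal such that all records have size at most $\kappa$. Then $\mathbb F$ is well-posed iff it is exclusive and $\kappa^+$-solvable.*

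For countable records this requires partial plans of size $\aleph_1$. Theorem 2.2 lowers the size to $\aleph_0$ for Borel forms. Example 2.8 shows that this is impossible in general.

### 2.4. Simple examples

All examples have one scenario and one agent. In the first two, $W=\{0,1\}^{\mathbb N^*}$, and $w_n$ is chosen at time $1/n$ after observing a Borel signal $\varphi_n(w)\in\{0,1\}$ that depends only on $(w_m)_{m>n}$. Nothing is chosen at time $0$. These are action path pseudo-extensive forms by [12, Theorem 2.6], and they are Borel. The record $q_w$ sends $(n,\varphi_n(w))$ to $w_n$.

**Example 2.5** (No first decision). Let $K_1,K_2,\dots$ be distinct classes of sequences modulo finite changes, and let $\varphi_n(w)=1$ iff $w\in K_n$. The form is well-posed, but no information set is met by every outcome. Hence a realising protocol must sometimes ask a question that is off the eventual path. Theorem 2.2 cannot be strengthened to a mere reordering of the decisions actually taken.

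**Example 2.6** (Exclusivity does not suffice). Partition $\mathbb N^*$ into infinite sets $B_0,B_1,\dots$. Let $x_k(w)=1$ if $w$ has infinitely many ones on $B_k$, and $x_k(w)=0$ otherwise. For $n\in B_k$, let $\varphi_n(w)=1$ iff $x(w)$ has finite support and $x_j(w)=1$ for all $j<k$. The form is exclusive but not well-posed, although all action paths are allowed and all actions and signals are binary.

**Example 2.7** (No uniform bound on the length). Let time be a countable ordinal $\gamma\ge1$, with real actions and perfect information. The form is Borel and well-posed, and every realising protocol has length at least $\gamma$.

**Example 2.8** (The Borel hypothesis is needed). For $\alpha<\omega_1$, let $W^\alpha$ consist of the arrays $f\colon(\alpha+1)\times\mathbb N\to\{0,1\}$ with finitely many ones in each row $\beta<\alpha$ and infinitely many in row $\alpha$. Let $W=\bigcup_\alpha W^\alpha$, and fix bijections $e_\alpha\colon\mathbb N^*\to(\alpha+1)\times\mathbb N$. The nodes are $W$ and the sets
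$$y_n(f)=\{f'\in W^\alpha\mid f'(e_\alpha(m))=f(e_\alpha(m))\text{ for all }m>n\},\qquad f\in W^\alpha,\ n\ge0.$$
The choices are $c_{p,b}=\{f\in W\mid p\in\operatorname{dom}f,\ f(p)=b\}$ for $p\in\omega_1\times\mathbb N$ and $b\in\{0,1\}$. This is a pseudo-extensive form with countable records. It is exclusive and $\aleph_0$-solvable, but not well-posed.

## 3. Measurability and randomisation

Expected utility requires measurable outcome maps, and this is postulated in [12, Definition 3.15]. In a well-posed Borel form it follows from measurability of the plans. Write $\operatorname{Out}(\omega,\sigma)$ for the unique $w\in W_\omega$ with $q_w\subseteq\sigma$.

**Corollary 3.1.** *Let $\mathbb F$ be Borel and well-posed, and let $\Xi$ be any measurable space. Suppose $\xi\mapsto\omega_\xi$ is measurable, and $(\sigma_\xi)$ is a family of plans such that $(\xi,p)\mapsto\sigma_\xi(p)$ is product measurable. Then $\xi\mapsto\operatorname{Out}(\omega_\xi,\sigma_\xi)$ is measurable.*

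A *behaviour plan* is a Borel probability kernel $\beta$ from $\mathsf P$ to $\mathsf A$ with $\beta_p(\mathsf A_p)=1$ for all $p$. Independent draws at uncountably many information sets do not in general form a jointly measurable family. A protocol lets us draw only the answers that are needed.

For $t\in\mathsf A^\alpha$, define a behaviour plan $\beta^t$ as follows. If some $t_\xi$ lies in $\mathsf A_p$, then $\beta^t_p$ is the Dirac measure at the first such $t_\xi$. Otherwise $\beta^t_p=\beta_p$. For a protocol $\theta$ of length $\gamma$, let $\mu_\omega(\theta,\beta)$ be the law on $\mathsf A^\gamma$ under which each $t_\alpha$, given $t|\alpha$, has distribution
$$\beta^{t|\alpha}_{g_\alpha(\omega,t|\alpha)}.$$
Thus new questions are answered by fresh draws, and repeated questions as before.

**Theorem 3.2.** *Let $\mathbb F$ be Borel and well-posed, and let $\beta$ be a behaviour plan. The image of $\mu_\omega(\theta,\beta)$ under $d(\omega,\cdot)$ is the same for all realisations $(\theta,d)$. It defines a Borel probability kernel from $\Omega$ to $W$. If $\mathsf P_\omega$ is countable, it is the image of $\bigotimes_{p\in\mathsf P_\omega}\beta_p$ under $\operatorname{Out}(\omega,\cdot)$.*

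The outcome distribution after a history $h$ is obtained by replacing $\beta$ with Dirac measures along $q_h$.

## Conclusion

Without strong separation, the well-posedness of a stochastic pseudo-extensive form cannot be read off its forest. For Borel forms it is nevertheless equivalent to the existence of a countable well-ordered procedure generating the outcomes, and this procedure also provides measurability and randomisation. It remains open whether (B3) can be removed from Theorem 2.2 under the continuum hypothesis.

## References

[1] C. Alós-Ferrer, J. Kern, K. Ritzberger. Comment on "Trees and extensive forms". *J. Econ. Theory* 146, 2011.

[2] C. Alós-Ferrer, K. Ritzberger. Trees and extensive forms. *J. Econ. Theory* 143:216–250, 2008.

[3] R. J. Aumann. Mixed and behavior strategies in infinite extensive games. In *Advances in Game Theory*. Princeton University Press, 1964.

[4] Ä. Baumeler, E. Tselentis. Equivalence of grandfather and information antinomy under intervention. *EPTCS* 340, 2021.

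[5] H. Buhrman, R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* 288:21–43, 2002.

[6] H. Dourdent, A. Leitherer, E.-C. Boghiu, K. Simonov, R. Kunjwal, A. Acín. What makes a causal loop consistent? arXiv:2609.39735, 2026.

[7] L. Harrington, D. Marker, S. Shelah. Borel orderings. *Trans. Amer. Math. Soc.* 310:293–302, 1988.

[8] B. Heymann, M. De Lara, J.-P. Chancelier. Kuhn's equivalence theorem for games in product form. arXiv:2104.05249, 2022.

[9] Y. Kamada, N. Rao. Strategies in stochastic continuous-time games. Working paper UTMD-040, 2023.

[10] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[11] B. D. Miller. The graph-theoretic approach to descriptive set theory. *Bull. Symb. Logic* 18, 2012.

[12] E. E. Rapsch. Decision making in stochastic extensive form II: Stochastic extensive forms and games. arXiv:2411.17587, 2024.

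[13] E. E. Rapsch. *On the Foundations of Dynamic Games and Probability: Decision Making in Stochastic Extensive Form*. Dissertation, TU Berlin, arXiv:2508.04752, 2025.

[14] L. K. Simon, M. B. Stinchcombe. Extensive form games in continuous time: pure strategies. *Econometrica* 57:1171–1214, 1989.

[15] H. S. Witsenhausen. On information structures, feedback and causality. *SIAM J. Control* 9:149–160, 1971.

## Appendix A. Proofs

We use the following facts about standard Borel spaces. Numbers refer to [10].

- **(D1)** Injective Borel images of Borel sets are Borel (15.1). So are projections of Borel sets with countable sections (18.10). A map with Borel graph is Borel (14.12). All uncountable standard Borel spaces are Borel isomorphic, and so have size $\mathfrak c$ (15.6).
- **(D2)** Countably many Borel maps into Polish spaces become continuous for a suitable Polish topology on their common domain, with the same Borel sets (13.11, applied to the product map).
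- **(D3)** A partial function with analytic graph and non-empty target space extends to a total Borel function. Indeed, by Lusin separation (14.7) it is measurable for the trace $\sigma$-algebra on its domain, so 12.2 applies.
- **(D4)** For a Borel subset of a product, the points with uncountable section form an analytic set (29.19). A set that is analytic and coanalytic is Borel (14.11).

### A.1. Section 1

*Proof of Lemma 1.2.* (Ad 1): Let $x\ni w$ be a move of the information set. By (F1), the nodes containing $w$ form a maximal chain. Since $x$ is not terminal, it is not the minimum of this chain, so there is a node $y$ with $w\in y\subsetneq x$. By (F3), some available choice contains $w$. By (F2), its trace is unique. The elements of $A_p$ therefore cover $x$. None contains $x$, so there are at least two.

(Ad 2): The set $\bigcap h$ is non-empty, because $h$ extends to a maximal chain. If $x\in h$ is not minimal, take $y\in h$ with $y\subsetneq x$. By (F3), each agent active at $x$ has an available choice containing $y$, and hence containing $\bigcap h$. So $q_h$ does not depend on $w$.

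Now let $w\in\bigcap h$, and let $x\ni w$ be a move. Then $x$ is comparable with every element of $h$. Since $h$ is upward closed, exactly one of two cases holds: $x$ is a non-minimal element of $h$, or $x\subseteq\bigcap h$. By (F4), $w$ meets each local information set at one move at most. Hence $q_w\setminus q_h$ lists exactly the decisions at the moves with $w\in x\subseteq\bigcap h$. For such a decision $p$, of agent $i$, we have $w\in s^i(x)$ iff $\sigma_s(p)=q_w(p)$. ∎

*Proof of Lemma 1.4.* Part 1 of Definition 1.1 always holds: take a strategy profile whose plan contains $q_w$. By Lemma 1.2, $w\in\bigcap h$ is compatible with $s$ given $h$ iff $q_w$ is contained in the plan obtained by overwriting $\sigma_s$ with $q_h$. So Part 2 is equivalent to the stated existence condition, and exclusivity implies uniqueness of compatible outcomes.

Conversely, suppose distinct $w,w'\in W_\omega$ have agreeing records. Then $W_\omega$ is a move, and a plan containing both records induces both outcomes given $\{W_\omega\}$. So uniqueness implies exclusivity.

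Finally, assume exclusivity. Let $w$ be compatible with $s$ given $h$, and let $w'\in\bigcap h$ be another outcome. Their records conflict at some $p$. Both contain $q_h$, so $p\notin\operatorname{dom}q_h$. Therefore $R(w,s\mid h)\subseteq q_w(p)$, and this set is disjoint from $q_{w'}(p)\ni w'$. Hence $R(w,s\mid h)=\{w\}$. ∎

### A.2. Section 2

*Proof of Theorem 2.1.* If $(\theta,d)$ exists and $w,w'\in V\cap W_\omega$ have agreeing records, take a plan containing both. Its transcript is decoded as $w$ and as $w'$, so $w=w'$. For the converse, assume that $V$ is exclusive and non-empty.

**Step 1: A Polish space of test plans.** Let $Z$ be the set of all $z=(w,(a_n)_{n\in\mathbb N})\in V\times\mathsf A^{\mathbb N}$ such that:

- every $a_n$ lies over the scenario of $w$;
- $a_n=a_m$ whenever $p(a_n)=p(a_m)$;
- $\operatorname{im}q_w\subseteq\{a_n\mid n\in\mathbb N\}$.

The third condition fails iff there is $a$ with $(w,a)\in\Gamma$ and $a\ne a_n$ for all $n$. For $w\in V$ there are only countably many such $a$. Hence $Z$ is Borel by (D1).

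Write $w(z)$ and $a_n(z)$ for the coordinates of $z$, $\omega(z)$ for its scenario, and $p_n(z)=p(a_n(z))$. Fix compatible Polish topologies on $\Omega,W,\mathsf P,\mathsf A$. By (D2), give $Z$ a Polish topology making all these maps continuous, and fix a countable base for it.

Let $\sigma_z$ be the plan equal to $a_n(z)$ at $p_n(z)$ for every $n$, and to $\sigma^0$ elsewhere. The map $(z,p)\mapsto\sigma_z(p)$ is Borel. By induction on the steps, for every protocol $\theta$ the map
$$z\mapsto\tau_\theta(z):=\tau_\theta(\omega(z),\sigma_z)$$
is Borel. The test plans produce all the transcripts we need:

$(\ast)$ If $w\in V\cap W_\omega$ and $q_w\subseteq\sigma$, there is $z\in Z$ with $w(z)=w$ and $\tau_\theta(z)=\tau_\theta(\omega,\sigma)$.

To see this, let $(a_n)$ enumerate, with repetitions if necessary, the values of $q_w$, the answers in $\tau_\theta(\omega,\sigma)$, and $\sigma(*_\omega)$. Then $\sigma_z$ and $\sigma$ coincide on every question asked, so their transcripts are equal.

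**Step 2: A protocol that separates as much as possible.** Say that a protocol $\theta$ *separates* a pair $(U,U')$ of basic open sets if $\tau_\theta(U)\cap\tau_\theta(U')=\emptyset$. For every pair that is separated by some protocol, choose one such protocol. Run these countably many protocols one after another, each using only its own answers. The result is a protocol $\theta$, of some countable length $\gamma$, that separates every pair of basic open sets that any protocol separates. Put
$$E=\{(z,z')\in Z^2\mid\tau_\theta(z)=\tau_\theta(z')\}.$$
We claim that $w(z)=w(z')$ for all $(z,z')\in E$.

**Step 3: Localising a conflict.** Suppose the claim fails. Then
$$Y=\{(z,z')\in\overline E\mid w(z)\ne w(z')\}$$
is a non-empty open subset of the Polish space $\overline E$. By continuity, $\omega(z)=\omega(z')$ on $\overline E$. Exclusivity therefore shows that $Y$ is covered by the sets
$$C_{nm}=\{(z,z')\mid p_n(z)=p_m(z'),\ a_n(z)\ne a_m(z')\},\qquad n,m\in\mathbb N.$$
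Each $C_{nm}$ is the intersection of a closed and an open set, so it is a countable union of closed sets. By Baire's theorem, some $C_{nm}$ contains a non-empty relatively open subset of $Y$. Hence there are basic open sets $U,U'$ with
$$\emptyset\ne\overline E\cap(U\times U')\subseteq C_{nm}.$$
Since $U\times U'$ is open, the set $E'=E\cap(U\times U')$ is non-empty. Thus $\theta$ does not separate $(U,U')$. By Step 2, no protocol does.

**Step 4: One more question.** Consider the analytic set
$$G=\{(\tau_\theta(z),p_n(z))\mid(z,z')\in E'\}.$$
It is the graph of a partial function. Indeed, let $(z_1,z_1'),(z_2,z_2')\in E'$ with $\tau_\theta(z_1)=\tau_\theta(z_2)$. Then $(z_1,z_2')\in E'$ as well, and $E'\subseteq C_{nm}$ gives
$$p_n(z_1)=p_m(z_2')=p_n(z_2).$$
By (D3), extend this function to a Borel map $g\colon\Omega\times\mathsf A^\gamma\to\mathsf P$. Wherever $g(\omega,t)\notin\mathsf P_\omega$, replace the value by $*_\omega$. This does not alter $g$ on the domain of $G$. Let $\theta^+$ be $\theta$ followed by the question $g$.

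Suppose $z\in U$ and $z'\in U'$ have the same $\theta^+$-transcript. Then $(z,z')\in E'$, so the last question is $p_n(z)=p_m(z')$. The two answers are $a_n(z)$ and $a_m(z')$, which differ. This is impossible, so $\theta^+$ separates $(U,U')$. That contradicts Step 3 and proves the claim.

**Step 5: Decoding.** By the claim, the analytic set $\{(\tau_\theta(z),w(z))\mid z\in Z\}$ is the graph of a partial function. Extend it by (D3) to a decoder $d$. By $(\ast)$, the pair $(\theta,d)$ has the required property. ∎

The next lemma turns partial solutions into outcomes.

**Lemma A.1.** *Let $\mathbb F$ be exclusive, let $B\subseteq W_\omega$, and let $\sigma$ be a plan. Some $w\in B$ satisfies $q_w\subseteq\sigma$ in each of the following cases.*

1. *The records of all elements of $B$ have size at most an infinite cardinal $\kappa$, and every restriction of $\sigma$ of size at most $\kappa^+$ agrees with one of them.*
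2. *$\mathbb F$ is Borel, $B\subseteq W_c$, and every countable restriction of $\sigma$ agrees with the record of an element of $B$.*

*Proof.* (Ad 1): Suppose there is no such $w$. For $\alpha\le\kappa^+$, choose recursively $w_\alpha\in B$ whose record agrees with the restriction of $\sigma$ to
$$Q_\alpha=\bigcup_{\xi<\alpha}\operatorname{dom}q_{w_\xi}.$$
This is possible because $|Q_\alpha|\le\kappa^+$. Put $v=w_{\kappa^+}$, and let $\alpha<\kappa^+$.

The record of $w_\alpha$ contradicts $\sigma$ at some point of $Q_{\kappa^+}$, and that of $v$ does not. So $w_\alpha\ne v$, and their records conflict at some $p_\alpha\in Q_{\alpha+1}$. There
$$q_{w_\alpha}(p_\alpha)\ne q_v(p_\alpha)=\sigma(p_\alpha),$$
so $p_\alpha\notin Q_\alpha$. The $p_\alpha$ are therefore $\kappa^+$ distinct elements of $\operatorname{dom}q_v$, a contradiction.

(Ad 2): Apply Theorem 2.1 to $V=W_c$. Let $Q$ be the countable set of questions asked of $\sigma$ in scenario $\omega$, and put $v=d(\tau_\theta(\omega,\sigma))$.

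Suppose the record of $w\in B$ agrees with $\sigma|_Q$. Extend $q_w\cup\sigma|_Q$ to a plan. This plan has the same transcript as $\sigma$, so $w=v$. By hypothesis such a $w$ exists. Hence $v\in B$, and $\operatorname{dom}q_v$ is countable.

Now apply the hypothesis to the restriction of $\sigma$ to $Q\cup\operatorname{dom}q_v$. The outcome obtained is again $v$, and so $q_v\subseteq\sigma$. ∎

**Lemma A.2.** *Let $\mathbb F$ be Borel presented and well-posed. If (B3) holds or $\aleph_1<\mathfrak c$, then all records are countable.*

*Proof.* Suppose $w_0\in W_\omega$ has an uncountable record. Then $\{W_\omega\}$ is a history. Put $B=W_\omega\cap W_c$. We first show, by a diagonal construction of Bernstein type, that every partial plan $r$ with $|r|<\mathfrak c$ agrees with the record of an element of $B$.

By (B1) and (D1), each $\operatorname{dom}q_w$ is Borel, so it has size $\mathfrak c$ if it is uncountable. Enumerate $W_\omega\setminus W_c$ in order type at most $\mathfrak c$. For each of its elements $w$ in turn, choose
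$$p_w\in\operatorname{dom}q_w\setminus\operatorname{dom}r$$
different from all points chosen earlier. Fewer than $\mathfrak c$ points are excluded at each stage, so this is possible. Extend $r$ to a plan whose value at each $p_w$ differs from $q_w(p_w)$. The outcome it induces given $\{W_\omega\}$ must lie in $B$, and its record agrees with $r$.

Now take a plan $\sigma\supseteq q_{w_0}$. The form is exclusive by Lemma 1.4. Apply Lemma A.1, using Case 2 under (B3), and Case 1 with $\kappa=\aleph_0$ if $\aleph_1<\mathfrak c$. We obtain $w\in B$ with $q_w\subseteq\sigma$. Then $w\ne w_0$, yet their records agree. This contradicts exclusivity. ∎

*Proof of Theorem 2.2.* (Ad $1\Rightarrow4$): All records are countable by Lemma A.2. The remaining assertion is a special case of well-posedness.

(Ad $4\Rightarrow3$): Suppose distinct $w,w'\in W_\omega$ have agreeing records. Complete $q_w\cup q_{w'}$ by $\sigma^0$. This plan is of the kind considered in Statement 4 and induces both outcomes given $\{W_\omega\}$, which is impossible. So $\mathbb F$ is exclusive.

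If $r$ is countable and agrees with $q_h$, complete the countable partial plan $r\cup q_h$ by $\sigma^0$. The outcome induced given $h$ lies in $\bigcap h$, and its record agrees with $r$.

(Ad $3\Rightarrow2$): Take $(\theta,d)$ from Theorem 2.1 with $V=W$. Let $h\subseteq T_\omega$ be a history and $\sigma\supseteq q_h$ a plan. By $\aleph_0$-solvability, Case 2 of Lemma A.1 applies to $B=\bigcap h$. It gives $w\in\bigcap h$ with $q_w\subseteq\sigma$. By Theorem 2.1, every outcome in $W_\omega$ whose record lies in $\sigma$ equals $d(\tau_\theta(\omega,\sigma))$.

This proves (R2). Taking $h=\{W_\omega\}$ proves (R1) when $W_\omega$ is a move. Otherwise $W_\omega$ consists of one outcome with empty record, and (R1) follows directly from Theorem 2.1.

(Ad $2\Rightarrow1$): Agreeing records lie in a common plan, so (R1) implies exclusivity. Together, (R1) and (R2) give the existence condition of Lemma 1.4.

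Finally, (B3) is automatic under Statement 3, and was otherwise used only through Lemma A.2. This proves the last sentence of the theorem. ∎

*Proof of Theorem 2.3.* (Ad 1): The set
$$N=\{(w,t)\mid t\in\mathfrak t(\operatorname{dom}q_w)\}$$
is a projection of a Borel set with countable sections, so it is Borel. A record $q_w$ is uncountable iff the section $N_w$ is. By (D4), $W\setminus W_c$ is analytic. By the definition of a clock, it also equals
$$\bigcup_J\{w\mid J\subseteq N_w\},$$
where $J$ ranges over the non-empty open intervals with rational endpoints. So it is coanalytic, and hence Borel.

(Ad 2): Assume that every Borel plan induces exactly one outcome given each root history. We show that all records are countable.

Records have Borel graphs and Borel domains. The union of two agreeing records, completed by $\sigma^0$, is therefore a Borel plan. It follows that $\mathbb F$ is exclusive.

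Choose pairwise disjoint Cantor sets $C_J\subseteq J$, one for each interval $J$ as above. This can be done recursively, since finite unions of Cantor sets are closed and nowhere dense. Each $C_J$ is Borel isomorphic to $W\times\{0,1\}^{\mathbb N}$. Taking first coordinates, and a constant off $\bigcup_J C_J$, gives a Borel map $\psi\colon\mathbb R\to W$ that takes every value uncountably often on every non-degenerate interval. Define the Borel plan
$$\sigma^*(p)=\begin{cases}\sigma^1(p)&\text{if }\big(\psi(\mathfrak t(p)),\sigma^0(p)\big)\in\Gamma,\\ \sigma^0(p)&\text{otherwise.}\end{cases}$$
If $p\in\operatorname{dom}q_w$ and $\psi(\mathfrak t(p))=w$, then $\sigma^*(p)\ne q_w(p)$. Thus $\sigma^*$ contradicts every uncountable record at uncountably many points.

Suppose $w_0\in W_\omega\setminus W_c$. Overwriting $\sigma^*$ by any countable partial plan $r$ gives a Borel plan that contains no uncountable record. The outcome it induces given $\{W_\omega\}$ lies in $B=W_\omega\cap W_c$, and its record agrees with $r$. Case 2 of Lemma A.1, applied to a plan containing $q_{w_0}$, now yields an element of $B$ whose record agrees with $q_{w_0}$. This contradicts exclusivity.

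(Ad 3): Necessity is immediate. For sufficiency, the argument for Part 2 shows that all records are countable. Countable modifications of $\sigma^0$ are Borel, so Statement 4 of Theorem 2.2 holds. ∎

*Proof of Theorem 2.4.* If $\mathbb F$ is well-posed, it is exclusive by Lemma 1.4. Given $r$ agreeing with $q_h$, extend $r\cup q_h$ to a plan and apply the same lemma. This proves $\kappa^+$-solvability. Conversely, Case 1 of Lemma A.1, with $B=\bigcap h$ and $\sigma\supseteq q_h$, gives the existence condition of Lemma 1.4. ∎

*Proof of the claims in Example 2.5.* Let $\sigma$ be a plan and put $u_n=\sigma(n,0)$. Any $w$ has at most one non-zero signal. So if $q_w\subseteq\sigma$, then $w$ differs from $u$ in at most one place and has the same signals as $u$. This forces $w_n=\sigma(n,\varphi_n(u))$ for all $n$.

Conversely, the sequence defined by this formula differs from $u$ in at most one place, so its record lies in $\sigma$. This gives exclusivity and existence at the root. After any other history only finitely many decisions remain, and they can be taken in order. By Lemma 1.4, the form is well-posed. Finally, $(n,0)$ is not met by elements of $K_n$, and $(n,1)$ is met only by them. ∎

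*Proof of the claims in Example 2.6.* Let $w\ne w'$, and put $x=x(w)$ and $x'=x(w')$. If $x=x'$, all signals coincide, so the records conflict. Otherwise it suffices to find $k$ with $x_k\ne x'_k$ such that the signals coincide on $B_k$, since $w$ and $w'$ must then differ somewhere on $B_k$.

- If both supports are infinite, all signals vanish, and any $k$ with $x_k\ne x'_k$ will do.
- If both are finite, take the least such $k$.
- If only $x$, say, has finite support, take $k\ge1$ with $x'_k=1$ and $x_{k-1}=x_k=0$. Both signals vanish on $B_k$.

So the form is exclusive. Now consider the plan that copies the signal. An outcome $w$ induced at the root would satisfy $x_k(w)=\varphi_n(w)$ for all $k$ and all $n\in B_k$. If $x(w)$ has infinite support, this gives $x(w)=0$, which is absurd. If it has finite support, the equation fails at the least $k$ with $x_k(w)=0$. ∎

*Proof of the claims in Example 2.7.* The form is Borel by Example 1.6 and well-posed by [12, Theorem 3.22]. Its information sets are the elements of $\bigcup_{\alpha<\gamma}\mathbb R^\alpha$.

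Run a realising protocol. Answer each new non-idle question with a real number that is not an entry of any non-idle question asked so far, including the present one. Only countably many numbers are excluded at each step. Answer idle questions by $\sigma^0$ and repeated questions as before. Extend the answers to a plan, and let $w$ be its outcome.

Every $w|\alpha$ is asked at some first step $\xi_\alpha$. Otherwise, changing the plan at $w|\alpha$ would preserve the transcript, contrary to (R1). For $\alpha<\alpha'<\gamma$, the answer $w_\alpha$ given at step $\xi_\alpha$ is an entry of $w|\alpha'$. By the choice of answers, $\xi_\alpha<\xi_{\alpha'}$. So the length is at least $\gamma$. ∎

*Proof of the claims in Example 2.8.* Each $W^\alpha$ is closed under finite changes. The maximal chains are the sets $\{W\}\cup\{y_n(f)\mid n\ge0\}$, so (F1) holds. The immediate predecessors of $c_{p,0}$, and likewise of $c_{p,1}$, are the moves $y_n(f)$ with $f\in W^\alpha$ and $e_\alpha(n)=p$. These sets of moves are disjoint for different $p$, and the two choices split each such move into its two successors. No agent is active at the root.

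With one scenario and one agent, the only further requirement of [12, Definition 1.7] is weak separation: disjoint nodes must lie in disjoint choices. Two disjoint nodes in the same $W^\alpha$ differ at a coordinate fixed in both. If $f\in W^\alpha$ and $f'\in W^{\alpha'}$ with $\alpha<\alpha'$, they differ at infinitely many places in row $\alpha$. Any two non-root nodes through them fix all but finitely many of these places. In either case the nodes lie in opposite choices $c_{p,0}$ and $c_{p,1}$.

The record of $f$ is $f$ itself. So records are countable, and the preceding paragraph shows exclusivity.

After a non-root history, the finitely many remaining entries can be set freely. For the root history, let $r$ be a countable partial plan. Let $\alpha<\omega_1$ be the first row in which $r$ has infinitely many ones or infinitely many undefined entries. Fill the undefined entries with zeros in the earlier rows and with ones in row $\alpha$. This gives an element of $W^\alpha$ agreeing with $r$. Hence the form is $\aleph_0$-solvable. The plan that is identically zero contains no record, so the form is not well-posed. ∎

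### A.3. Section 3

*Proof of Corollary 3.1.* Take a realisation from Theorem 2.2. By induction on $\alpha$, the $\alpha$-th answer in $\tau_\theta(\omega_\xi,\sigma_\xi)$ is measurable in $\xi$. There are countably many answers, so the transcript is measurable. Compose it with $d$. ∎

The laws $\mu_\omega(\theta,\beta)$ are constructed by induction on the length, as Borel kernels in $\omega$ and in any further Borel parameter. At successor steps one composes kernels. At countable limits one applies the Ionescu Tulcea theorem along a cofinal sequence. The prescribed conditional distributions determine the law uniquely.

We now fix $\omega$ and omit it from the notation. The following lemma is a transfinite form of the principle of deferred decisions.

**Lemma A.3.** *Let $\theta,\theta'$ be protocols and $\beta$ a behaviour plan. Draw $t$ from $\mu(\theta,\beta)$, and then $t'$ from $\mu(\theta',\beta^t)$. Then $t'$ has law $\mu(\theta',\beta)$.*

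*Proof.* First suppose $\theta$ asks a single question $p_0$, with answer $a$. Generate the answers to all other new questions of $\theta'$ from independent uniform variables, one for each step, independent of $a$. The run does not use $a$ before it first asks $p_0$. Hence, on the event that $p_0$ is first asked at step $\xi$, the conditional law of $a$ given $t'|\xi$ is $\beta_{p_0}$. So $t'$ has the conditional distributions that define $\mu(\theta',\beta)$.

In general, we use an outer induction on the length of $\theta'$, for all $\theta$ and $\beta$ at once. Length zero is trivial. Limit lengths follow because a law is determined by its initial segments. So let $\theta'$ have length $\eta+1$. Write $t'=(u,b)$ with $u\in\mathsf A^\eta$, and let $g(u)$ be the last question.

We use an inner induction on the length $\delta$ of $\theta$. The case $\delta=0$ is trivial. If $\delta=\alpha+1$, condition on $t|\alpha$ and apply the single-question case to $\beta^{t|\alpha}$. This shows that deleting the last question of $\theta$ does not change the law of $t'$, and the inner hypothesis applies.

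Let $\delta$ be a limit ordinal. For $\alpha\le\delta$, let $\mathbb Q_\alpha$ be the joint law obtained by drawing $t$ from $\mu(\theta,\beta)$ and then $t'$ from $\mu(\theta',\beta^{t|\alpha})$. Conditionally on $t|\alpha$, apply the outer hypothesis to $\beta^{t|\alpha}$, the remainder of $\theta$, and the first $\eta$ steps of $\theta'$. It shows that $(t|\alpha,u)$ has the same law under $\mathbb Q_\alpha$ and $\mathbb Q_\delta$. Hence, for every Borel set $B\subseteq\mathsf A^\eta\times\mathsf A$ with sections $B_u$,
$$\mathbb Q_\alpha(t'\in B)=\int\big(\beta^{t|\alpha}\big)^u_{g(u)}(B_u)\,d\mathbb Q_\delta.$$
For fixed $t$ and $u$, we have $\beta^{t|\alpha}_{g(u)}=\beta^t_{g(u)}$ for all sufficiently large $\alpha<\delta$. By bounded convergence along a cofinal sequence, the right-hand side tends to $\mathbb Q_\delta(t'\in B)$. By the inner hypothesis, the left-hand side equals $\mu(\theta',\beta)(B)$ for every $\alpha<\delta$. This completes both inductions. ∎

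*Proof of Theorem 3.2.* Realisations exist by Theorem 2.2. Let $(\theta,d)$ and $(\theta',d')$ be two of them, and draw $(t,t')$ as in Lemma A.3. Almost surely, every answer lies in the fibre over its question, and equal questions receive equal answers throughout both runs. So $t$ and $t'$ are the answer sequences of one plan $\sigma$. By (R1),
$$d(\omega,t)=\operatorname{Out}(\omega,\sigma)=d'(\omega,t').$$
By Lemma A.3, the two image measures coincide. Borel dependence on $\omega$ follows from the construction of $\mu_\omega$.

If $\mathsf P_\omega$ is countable, apply Lemma A.3 with a first protocol that lists $\mathsf P_\omega$. Then $t$ has the product law, and $t'$ is the answer sequence of the plan described by $t$. The last assertion follows from (R1). ∎
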